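# How Many Stable Parties Does It Take to Test an Election Prediction?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a party-based election, the declared preferences of the parties predict a winner. Guo, Shrestha and Yang measure the credibility of this prediction by MIN, the fewest party switches that refute it, and MAX, the most switches that leave it true. They work mainly with a single destination party. We ask how many destinations are needed, in the worst case over elections with $m$ candidates, to attain the unrestricted values of MIN and MAX. In the unique-winner model, with destinations that lose no members, we determine this number up to a constant factor for every rule in their classification.

For MIN, one destination suffices for scoring rules and Condorcet, but Maximin and Copeland need $\Theta(m\log m)$. For MAX, $r$-Approval has a sharp threshold: one destination suffices if $r\ge m/2$, and $\Theta(m)$ are needed otherwise. Borda, Condorcet and Maximin need $\Theta(m\log m)$ destinations for MAX, and Copeland needs $\Theta(m^2\log m)$. The $\Omega(m\log m)$ bound for MAX holds for every Condorcet-consistent rule.

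## 1 Introduction

Many collective decisions are made by voters who act in blocs. If each member of a parliament follows the line of his or her party, the winner is known before any ballot is cast. Such a prediction can fail when voters change parties, and it is useful to know how easily this happens.

Guo, Shrestha and Yang (2014) proposed a model in which members of *instable* parties join *stable* parties, also called *destinations*, and adopt their preferences. The parameter MIN is the size of a smallest migration that refutes the prediction. The parameter MAX is the size of a largest migration that confirms it. Their proofs treat the case of one destination, and they remark that the same complexity classification holds with many destinations.

This leaves open whether the two models give the same *values*. A chairman who examines only migrations into a few parties may overlook a small migration that changes the winner, or a large one that does not. How many destinations must the chairman allow in order to be sure of both values? We call this quantity the *destination number* of the voting rule.

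We determine its order of growth for both parameters under Plurality, Veto, $r$-Approval, Borda, Condorcet, Maximin and Copeland (Table 1). Allowing too few destinations can cause very large errors. For example, under Copeland there are elections of both the following kinds, for a constant $c>0$ and all large $m$.

- There are exponentially many voters, and $O(m\log m)$ switches refute the prediction. With at most $cm\log m$ destinations, more than an eighth of the electorate must switch to refute it.
- The prediction survives a migration of more than an eighth of the electorate. It survives no nonempty migration with at most $cm^2\log m$ destinations.

Elections of the second kind, with $cm\log m$ in place of $cm^2\log m$, exist for Borda and for every Condorcet-consistent rule.

## 2 Related Works

The closest work is that of Guo, Shrestha and Yang (2014). Our Theorem 1 is implicit in their algorithms and is included for completeness. Perek et al. (2013) studied the complementary model in which all switching voters leave one party. Both papers concern computational complexity, and we know of no earlier study of the destination number.

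MIN is a restricted form of the margin of victory (Xia 2012), where changed ballots may be arbitrary. For coalitional manipulation, Conitzer, Sandholm and Lang (2007) identified cases, including Copeland and Maximin with three candidates, in which all manipulators may vote alike. Our question is a quantitative relative of theirs, with ballots confined to those of existing parties.

Most of our upper bounds use the exchange argument of Eisenbrand and Shmonin (2006) for sparse solutions of integer programs. Lower bounds for general integer programs appear in (Aliev et al. 2018; Berndt, Jansen and Klein 2021). Our logarithmic factors come from detecting matrices, which originate in coin-weighing work of Lindström and of Cantor and Mills. We use the version of Knop, Pilipczuk and Wrochna (2020).

The difficulty particular to this model is that every voter may switch, so no fixed votes are available for adjusting scores. We make the winning condition itself fix the sizes of certain parties. The gadget is in the spirit of the homogeneous majority games of Isbell (1956), and it encodes constants in binary, as Knop et al. also do. We also use caterpillar group-separable preferences; see (Faliszewski, Karpov and Obraztsova 2022).

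## 3 Preliminaries

An *election with parties* has $m\ge3$ candidates and $n$ voters, partitioned into parties. Party $P$ has $x(P)\ge1$ members, who all cast the same linear order. Let $N(c,c')$ be the number of voters who prefer $c$ to $c'$. Candidate $c$ *beats* $c'$ if $N(c,c')>n/2$.

A positional scoring rule awards points by position and elects the candidates with the highest total. Under *$r$-Approval*, $1\le r<m$, the first $r$ positions receive one point and the others none. *Plurality* and *Veto* are the cases $r=1$ and $r=m-1$. *Borda* gives $m-i$ points to position $i$.

A rule is *Condorcet-consistent* if a candidate who beats all others is always its unique winner. The *Condorcet* rule elects nobody when there is no such candidate. The *Maximin* score of $c$ is $\min_{c'\ne c}N(c,c')$. The *Copeland$^\alpha$* score gives one point per pairwise win and $\alpha$ per tie. Under both rules the highest score wins.

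Throughout, $p$ is the unique winner under $x$. A *distribution* $y$ assigns nonnegative integer sizes with total $n$ to the parties. For a set $K$ of parties, $y(K)$ is their total size. The set of *destinations* of $y$ is $D(y)=\{P:y(P)>x(P)\}$. Destinations are stable and lose no members, so the numbers of loyal and switching voters are

$$\mathrm{loy}(y)=\sum_P\min\{x(P),y(P)\},\qquad \mathrm{sw}(y)=n-\mathrm{loy}(y).$$

We call $y$ *confirming* if $p$ is its unique winner, and *refuting* otherwise.

> **MIN$_d$** is the minimum of $\mathrm{sw}(y)$ over refuting $y$ with $|D(y)|\le d$, or $\infty$ if there is none.
>
> **MAX$_d$** is the maximum of $\mathrm{sw}(y)$ over confirming $y$ with $|D(y)|\le d$.

Without a subscript, the number of destinations is unrestricted. The *destination number for MIN* of a rule is the least $d\ge1$ such that $\mathrm{MIN}_d=\mathrm{MIN}$ in all elections with $m$ candidates. The *destination number for MAX* is defined in the same way.

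| Voting rule | MIN | MAX |
|---|:-:|:-:|
| $r$-Approval, $r<m/2$ (includes Plurality) | 1 | $\Theta(m)$ |
| $r$-Approval, $r\ge m/2$ (includes Veto) | 1 | 1 |
| Borda | 1 | $\Theta(m\log m)$ |
| Condorcet | 1 | $\Theta(m\log m)$ |
| Maximin | $\Theta(m\log m)$ | $\Theta(m\log m)$ |
| Copeland$^\alpha$ | $\Theta(m\log m)$ | $\Theta(m^2\log m)$ |

*Table 1: Destination numbers.*

The proofs use three tools. The first merges destinations.

**Lemma 1.** *Assign a vector $a(P)\in\{0,\dots,M\}^h$ to each party, where $h,M\ge1$. For every distribution $y$ there is a distribution $y'$ with $O(h\log(2hM))$ destinations such that $\mathrm{sw}(y')=\mathrm{sw}(y)$ and $\sum_P y'(P)a(P)=\sum_P y(P)a(P)$.*

**Proof.** Consider the distributions with the required vector sum that equal $y$ outside $D(y)$ and are at least $x$ on $D(y)$. All of them have $\mathrm{sw}(y)$ switches. Choose one, $y'$, whose number $d$ of destinations is smallest.

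Suppose that $2^d>(d+1)(dM+1)^h$. Then two different subsets of $D(y')$ have the same cardinality and the same sum of vectors $a(P)$. Deleting their common members leaves disjoint nonempty sets $I,J$ with these properties. Subtract $\min_{P\in I}(y'(P)-x(P))$ from the size of each party in $I$, and add it to each party in $J$. This removes a destination, a contradiction. Hence $2^d\le(dM+1)^{h+1}$, which gives the bound. ∎

The second tool checks many equalities with few inequalities. By Lemma 7 of Knop, Pilipczuk and Wrochna (2020, arXiv numbering), for each $L\ge2$ there is a 0/1 matrix $H$ with $L$ columns and $O(L/\log L)$ rows with the following property: if $u\in\mathbb Z_{\ge0}^L$, $v\in\{0,1,2\}^L$ and $Hu=Hv$, then $u=v$.

Let $\mathcal F_L$ consist of $[L]=\{1,\dots,L\}$, the supports of the rows of $H$, and their complements. Write $u(U)=\sum_{i\in U}u_i$.

**Lemma 2.** *Let $u\in\mathbb Z_{\ge0}^L$ satisfy $u([L])=2L$. If $u(U)\le2|U|$ for all $U\in\mathcal F_L$, or $u(U)\ge2|U|$ for all $U\in\mathcal F_L$, then $u=(2,\dots,2)$.*

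**Proof.** The inequalities for a set and its complement force equality in both. Hence $Hu=Hv$ for $v=(2,\dots,2)$. ∎

The third tool turns inequalities into majority conditions. Let $V=2^t$ with $t\ge1$, and let $\Phi$ be a set of *free* parties. Suppose we are given $h$ *constraints* of the form $y(U)\le\beta$, where $U\subseteq\Phi$ and $\beta$ is an integer with $0\le\beta<V$. We add *auxiliary* parties

$$E,\qquad F_0,\dots,F_{t-1},\qquad G_0,\dots,G_t.$$

Their *nominal sizes* are $1$ for $E$, and $2^i$ for $F_i$ and $G_i$. We set $n=4V-1$. Thus a majority means at least $2V$ voters, and there are no pairwise ties. A distribution is *admissible* if it satisfies all constraints and gives every auxiliary party its nominal size. In that case $y(\Phi)=V$.

Let $\Gamma(\beta)$ be the subset of $\{G_0,\dots,G_t\}$ whose nominal sizes sum to $V+\beta$.

**Lemma 3.** *There are $k=h+2t+4$ sets of parties $K_1,\dots,K_k$ such that a distribution is admissible if and only if it gives every $K_j$ a majority.*

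**Proof.** Write $F_t$ for the free parties taken together. Take the pair of sets

$$\{E,F_0,\dots,F_t\},\qquad \{E,G_0,\dots,G_t\},$$

and, for each $i=0,\dots,t$, the pair

$$\{F_i,G_i\}\cup\{F_j:j>i\},\qquad \{F_i,G_i\}\cup\{G_j:j>i\}.$$

At the nominal sizes, each of these $2t+4$ sets has exactly $2V$ voters.

Conversely, suppose each has a majority, and put $s_i=y(F_i)+y(G_i)$. The sizes of the two sets in any pair add up to at least $n+1$. This gives

$$y(E)\ge1,\qquad s_i\ge1+y(E)+\sum_{j<i}s_j .$$

By induction, $s_i\ge2^{i+1}$. These lower bounds, together with $y(E)\ge1$, sum to $n$, so all are tight. The sizes in each pair then add up to exactly $4V$, and each set has exactly $2V$ voters. Therefore $\sum_{j\ge i}y(F_j)=\sum_{j\ge i}y(G_j)$ for $i=0,\dots,t$. It follows that $y(F_i)=y(G_i)=2^i$.

Finally, for each constraint $y(U)\le\beta$, take the set $(\Phi\setminus U)\cup\Gamma(\beta)$. At the nominal sizes it has $2V+\beta-y(U)$ voters. This is a majority exactly when the constraint holds. ∎

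**Remarks:** Auxiliary parties always start at their nominal sizes. Unspecified parts of a preference follow a fixed order of the candidates.

Except for $r$-Approval, each construction has a parameter $L$ and uses $O(L/\log L)$ candidates. Given a large $m$, we choose a power of two $L=\Theta(m\log m)$ for which at most $m$ candidates are used. We append the missing candidates to the bottom of all preferences. This changes no winner in the distributions that the proofs examine.

## 4 The Number of Destinations for MIN

In this section we show that one destination is enough for scoring rules and Condorcet, and that Copeland and Maximin can need more destinations than there are candidates.

**Theorem 1.** *The destination number for MIN is $1$ for every positional scoring rule and for the Condorcet rule.*

**Proof.** A distribution $y$ is refuting exactly when $\sum_P y(P)g_q(P)\ge0$ for some $q\ne p$. For a scoring rule, $g_q(P)$ is the score of $q$ minus that of $p$ in the preference of $P$. For Condorcet, it is $1$ if $P$ prefers $q$ to $p$, and $-1$ otherwise. Redirecting all switching voters to the destination with the largest $g_q$ preserves the inequality. ∎

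**Theorem 2.** *For every $0\le\alpha\le1$, the destination number for MIN under Copeland$^\alpha$ is $\Theta(m\log m)$. Moreover, for a constant $c>0$ and all large $m$, there is an election with $n\ge2^{cm}$ voters in which $\mathrm{MIN}=O(m\log m)$, but $\mathrm{MIN}_d>n/8$ for all $d\le cm\log m$.*

**Proof.** For the upper bound, take an optimal refuting distribution and a candidate $q\neq p$ whose score is at least that of $p$. Apply Lemma 1 to preserve all counts $N(p,\cdot)$ and $N(q,\cdot)$. Here $h\le2m$ and $M=1$.

For the lower bound, put $t=\lceil L/\log L\rceil$, so that $V=2^t\ge4L$ for large $L$. The free parties are $Q_1,\dots,Q_L$ with one voter each, $S$ with $L$ voters, and $R$ with $V-2L$ voters. The constraints are

$$y(S)\le0,\qquad y(R)\le V-2L,\qquad \sum_{i\in U}y(Q_i)\le2|U|\quad(U\in\mathcal F_L).$$

Since $y(\Phi)=V$ in an admissible distribution, the first two constraints and the one for $U=[L]$ must be tight. By Lemma 2, there is exactly one admissible distribution $y^*$. It moves one voter from $S$ to each $Q_i$, so it has $L$ switches and $L$ destinations.

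Take $K_1,\dots,K_k$ from Lemma 3. Divide the parties into three *wings*: $\Phi\cup\{F_{t-1}\}$, then $\{G_{t-1},G_t\}$, and then the rest. Their initial sizes are $3V/2$, $3V/2$ and $V-1$.

We create $9k+4=O(L/\log L)$ candidates in three blocks. Block $X$ consists of $q$ and triples $T_1,\dots,T_k$. Block $Y$ has $3k+2$ candidates in a fixed order, with $p$ first. Block $Z$ has $3k+1$ candidates. The three wings rank the blocks, respectively, as

$$X\succ Y\succ Z,\qquad Y\succ Z\succ X,\qquad Z\succ X\succ Y.$$

They likewise rank each triple in its three cyclic rotations. Inside $X$, a party puts $q$ above all of $T_j$ if it belongs to $K_j$, and below all of $T_j$ otherwise.

**Claim 1.** *A distribution with fewer than $V/2$ switches is refuting if and only if it is admissible.*

In such a distribution no wing has a majority, so any two wings do. Hence $X$ beats $Y$, $Y$ beats $Z$, $Z$ beats $X$, and each triple forms a cycle.

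The score of $p$ is $6k+2$. The other members of $Y\cup Z$ score at most $6k+1$. A member of a triple loses at least once inside $X$, so it also scores at most $(3k-1)+(3k+2)=6k+1$. The score of $q$ is

$$3k+2+3\,|\{j:y(K_j)\ge2V\}|.$$

This reaches $6k+2$ exactly when every $K_j$ has a majority. The claim follows from Lemma 3.

Since $x$ is not admissible, $p$ is the initial unique winner. Since $L<V/2$, the claim gives $\mathrm{MIN}=L$ and $\mathrm{MIN}_{L-1}\ge V/2>n/8$. Finally, $t=\Theta(m)$. ∎

**Theorem 3.** *The destination number for MIN under Maximin is $\Theta(m\log m)$.*

The proof is in the Appendix.

## 5 The Number of Destinations for MAX

We first locate the threshold for $r$-Approval, and then turn to Borda and the Condorcet-consistent rules.

**Theorem 4.** *The destination number for MAX under $r$-Approval is $1$ if $r\ge m/2$. If $r<m/2$, it is greater than $m/3$ and less than $2m$.*

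**Proof.** Call a party *friendly* if it approves $p$. Let $y$ attain MAX with $d$ destinations, where we may assume $d\ge1$. The score $\tau$ of $p$ under $y$ exceeds the average score $rn/m$.

For a friendly party $P$, let $f$ be the number of other friendly parties that are nonempty under $y$. Keep one voter in each of these $f$ parties, and put all other voters in $P$. Now everyone approves $p$. Every other candidate is disapproved by some friendly party that is nonempty under $y$, and hence still by some voter. We obtain a confirming distribution with at most one destination and at most $x(P)+f$ loyal voters.

If $y$ has a friendly destination $P$, then $\mathrm{loy}(y)\ge x(P)+f$, and one destination suffices. So assume that it has none. Then all voters who approve $p$ are loyal, and

$$\mathrm{loy}(y)\ge\tau+d\ge\tau+1.$$

**Case 1: $r\ge m/2$.** Let $P$ be a friendly party of smallest initial size. As $r\ge2$, this party approves another candidate, whom $p$ outscores under $y$. Thus $1\le f\le\tau$. If $x(P)=1$, then $x(P)+f\le\tau+1$. If $x(P)\ge2$, then $(f-1)(x(P)-2)\ge0$ gives

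$$x(P)+f\le\frac{(f+1)x(P)}2+1\le\frac n2+1<\tau+1.$$

Either way, one destination attains MAX.

**Case 2: $r<m/2$.** For the upper bound, suppose that $d\ge2m-2$. The approval vectors of the destinations lie in a space of dimension $m-1$, since none approves $p$. By Carathéodory's theorem for cones, we can give the destinations nonnegative real sizes, at most $m-1$ of them nonzero, without changing any score. Their total size is also unchanged, because every ballot approves $r$ candidates.

Round these sizes down, and put the at most $m-2$ leftover voters in a friendly party. No lead of $p$ decreases. At least $m-1$ former destinations are now empty, and each has lost a loyal voter. The remaining former destinations gain no loyal voters, and the friendly party gains at most $m-2$. This contradicts the optimality of $y$. Hence $d<2m$.

For the lower bound, let $g=\lfloor(m-r)/(r+1)\rfloor\ge1$ and $L=g(r+1)$. Among the candidates other than $p$, choose a set $A$ of size $r-1$ and $g$ *groups* of size $r+1$, all disjoint. Create the following parties:

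- for each $r$-subset of a group, a *small* party with one voter who approves that subset;
- a party $P_1$ that approves $\{p\}\cup A$;
- a party $P_2$ that approves $p$ and $r-1$ members of the first group.

Let $n=(L+r)\lambda+2$ for a large integer $\lambda$. Below, $O(1)$ denotes a bound independent of $\lambda$. Divide the $n-L$ remaining voters as evenly as possible between $P_1$ and $P_2$. Then $p$ is the unique winner. Since $L\ge r+1$, both $P_1$ and $P_2$ have at least $(r+\frac12)\lambda-O(1)$ members.

Giving $\lambda$ voters to each small party, $r\lambda+1$ to $P_1$ and one to $P_2$ is confirming. So every optimal $y$ has $\mathrm{loy}(y)\le r\lambda+O(1)$. For large $\lambda$, neither $P_1$ nor $P_2$ can be a destination of $y$, and therefore $\tau\le r\lambda+O(1)$.

By counting approvals, the small parties of one group hold at most $(r+1)\tau/r$ voters. Suppose that one small party is not a destination, so that it holds at most one voter. The candidate it omits is approved by all other small parties of its group. The small parties of that group therefore hold at most $\tau$ voters. Hence

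$$n\le2\tau+(g-1)\frac{(r+1)\tau}{r}=\frac{(L+r-1)\tau}{r}\le(L+r-1)\lambda+O(1),$$

which is false for large $\lambda$. All $L$ small parties are thus destinations. From $L\ge r+1$ and $L\ge m-2r$ we get $3L\ge m+2$. ∎

The remaining lower bounds take a stronger form. Call an election *$d$-rigid* if $\mathrm{MAX}_{d-1}=0$ and $\mathrm{MAX}>n/8$. Such an election shows that the destination number is at least $d$.

We build rigid elections from *rings*. A ring consists of $2L$ parties $Q_i,Q_i'$, with indices modulo $L$ and one initial voter each. For every $U\in\mathcal F_L$, it has the constraints

$$\sum_{i\in U}\bigl(y(Q_i)+y(Q_i')\bigr)\le2|U|,\qquad \sum_{i\in U}\bigl(y(Q_i)+y(Q_{i+1}')\bigr)\le2|U|.$$

The ring is in *state* $\sigma\in\{0,1,2\}$ if $y(Q_i)=\sigma$ and $y(Q_i')=2-\sigma$ for all $i$.

**Claim 2.** *A ring holding $2L$ voters satisfies its constraints if and only if it is in one of the three states.*

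**Proof.** Each state satisfies the constraints. Conversely, Lemma 2 gives $y(Q_i)+y(Q_i')=y(Q_i)+y(Q_{i+1}')=2$ for all $i$. Hence all $Q_i'$ have the same size, and so do all $Q_i$. ∎

For the next two theorems, let $\Phi$ be one ring and let $V=2L$. Omit the constraints for $U=[L]$, which follow from $y(\Phi)=V$. Lemma 3 gives $k=O(L/\log L)$ sets $K_j$.

There are exactly three admissible distributions. One is $x$, and each of the others has $L$ destinations and $L$ switches. As $n=8L-1$, *any preferences under which the confirming distributions are exactly the admissible ones give an $L$-rigid election.*

**Theorem 5.** *The destination number for MAX under Borda is $\Theta(m\log m)$. For all large $m$ there is a $d$-rigid election with $d=\Omega(m\log m)$.*

**Proof.** For the upper bound, apply Lemma 1 to the score vectors, with $h=m$ and $M=m-1$.

For the lower bound, create candidates $p,c_1,\dots,c_k$ and three sets $Z_1,Z_2,Z_3$ of $k$ candidates each. Every party puts $p$ in position $k+1$. It puts $c_j$ in position $k+1+j$ if it belongs to $K_j$, and in position $k+1-j$ otherwise. This leaves $k$ of the first $2k+1$ positions vacant.

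A party in $W=\Phi\cup\{F_{t-1}\}$ fills these positions with $Z_1$ and ends its preference with $Z_3\succ Z_2$. Every other party fills them with $Z_2$ and ends with $Z_3\succ Z_1$. We show that $y$ is confirming if and only if it is admissible.

$(\Rightarrow)$ The lead of $p$ over $c_j$ is $j(2y(K_j)-n)$. So every $K_j$ has a majority, and Lemma 3 applies.

$(\Leftarrow)$ By the same formula, $p$ outscores every $c_j$. It is also above $Z_3$ in every preference. Since $y(W)=3V/2$ lies between $n/3$ and $2n/3$, each member of $Z_1\cup Z_2$ is in the last $k$ positions for at least $n/3$ voters. The lead of $p$ over it is at least $(2k+1)n/3-2kn/3>0$. ∎

**Theorem 6.** *For all large $m$ there is an election that is $d$-rigid under every Condorcet-consistent rule, with $d=\Omega(m\log m)$. The destination number for MAX under Condorcet and under Maximin is $\Theta(m\log m)$.*

**Proof.** The candidates are $p,c_1,\dots,c_k$. Party $P$ first lists the $c_j$ with $P\notin K_j$ by increasing index, then $p$, and then the $c_j$ with $P\in K_j$ by decreasing index. We call this the *caterpillar order* of $P$. It puts $c_j$ below all of $c_{j+1},\dots,c_k,p$ if $P\in K_j$, and above all of them otherwise.

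If every $K_j$ has a majority, then $p$ beats all other candidates. Otherwise, let $j$ be the least index for which $K_j$ has no majority. Since $n$ is odd, $c_j$ beats $p$ and every $c_i$ with $i>j$. It also beats every $c_i$ with $i<j$, because $K_i$ has a majority. Thus $c_j$ beats all other candidates. Under any Condorcet-consistent rule, the confirming distributions are therefore exactly the admissible ones.

For the upper bounds, apply Lemma 1 to an optimal confirming distribution. For Condorcet, preserve the counts $N(p,\cdot)$. For Maximin, also preserve, for each $c\ne p$, one count $N(c,c')$ that attains the score of $c$. The score of $p$ then stays the same and no other score rises. In both cases $h\le2m$ and $M=1$. ∎

Copeland needs a further factor of $m$. Up to a constant, no rule based on pairwise counts needs more.

**Theorem 7.** *The destination number for MAX is $O(m^2\log m)$ for every rule determined by the counts $N(c,c')$. For Copeland$^\alpha$, $0\le\alpha\le1$, it is $\Theta(m^2\log m)$, and for all large $m$ there is a $d$-rigid election with $d=\Omega(m^2\log m)$.*

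The proof is in the Appendix.

## 6 Conclusion

We determined how many destinations are needed to measure the credibility of a party-based prediction exactly. Among the rules in Table 1, the one-destination model always gives both unrestricted values only for $r$-Approval with $r\ge m/2$. Rules in the same complexity class can behave differently here. Plurality differs from Veto, and Copeland differs from Maximin.

Two questions remain. Which scoring vectors, beyond approval vectors, have destination number $1$ for MAX? Is there a natural condition under which a Condorcet-consistent rule must need many destinations for MIN? Theorem 1 shows that Condorcet-consistency alone is not enough.

## Appendix

**Proof of Theorem 3.** For the upper bound, take an optimal refuting distribution. Let $q\ne p$ have a score at least that of $p$, and let $N(p,z)$ attain the score of $p$. Apply Lemma 1 to preserve $N(p,z)$ and all counts $N(q,\cdot)$. The score of $q$ is unchanged, and that of $p$ cannot rise.

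For the lower bound, the candidates are $p,q,z$ and $C=\{c_U:U\in\mathcal F_L\}$. Put $\lambda=11L$ and $C_i=\{c_U:i\in U\}$. We create four large parties and, for each $i\in[L]$, two small ones.

| Party | Size | Preference |
|---|:-:|---|
| large | $3\lambda$ | $z\succ p\succ C\succ q$ |
| large | $3\lambda$ | $C\succ q\succ z\succ p$ |
| large | $2\lambda$ | $p\succ q\succ z\succ C$ |
| large | $2\lambda$ | $q\succ p\succ z\succ C$ |
| $Q_i$ | $1$ | $z\succ p\succ C\setminus C_i\succ q\succ C_i$ |
| $Q_i'$ | $3$ | $p\succ z\succ C_i\succ q\succ C\setminus C_i$ |

For each $c\in C$, the large parties initially contribute:

- $3\lambda$ to $N(z,q)$ and $N(c,p)$;
- $4\lambda$ to $N(p,z)$ and $N(q,c)$;
- $5\lambda$ to $N(p,q)$ and $N(q,p)$;
- $7\lambda$ to $N(p,c)$ and $N(q,z)$.

Let $y$ have at most $L$ switches. The small parties initially have $4L$ voters, so each count under $y$ is within $5L<\lambda/2$ of the listed value. Hence the score of $p$ is $N(p,z)$, the score of $q$ is $\min_U N(q,c_U)$, and all other candidates score less than $p$.

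Put $u_i=(y(Q_i)-1)+(3-y(Q_i'))$. Each large party contributes equally to $N(q,c_U)$ and $N(p,z)$, whatever its size. Thus

$$N(q,c_U)-N(p,z)=\sum_{i\in U}\bigl(y(Q_i)-y(Q_i')\bigr)=u(U)-2|U|.$$

So $y$ is refuting exactly when $u(U)\ge2|U|$ for all $U\in\mathcal F_L$. Under $x$ we have $u=0$, so $p$ is the initial unique winner. Moving one voter from each $Q_i'$ to $Q_i$ refutes the prediction, so $\mathrm{MIN}\le L$.

Now let $y$ be any refuting distribution with at most $L$ switches. Each of the sums $\sum_i(y(Q_i)-1)$ and $\sum_i(3-y(Q_i'))$ is at most $\mathrm{sw}(y)\le L$. Together they equal $u([L])\ge2L$. So both equal $\mathrm{sw}(y)=L$, which means that no $Q_i$ shrinks and no $Q_i'$ grows.

Therefore $u\ge0$ and $u([L])=2L$, and Lemma 2 gives $u_i=2$ for all $i$. The parties $Q_i$ gain $L$ voters in total and at most two each. At least $L/2$ of them are destinations. ∎

**Proof of Theorem 7.** For the upper bound, apply Lemma 1 with $h=\binom m2$ and $M=1$ to preserve all pairwise counts.

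For the lower bound, we enforce each ring constraint by a *pair* of candidates. Let $s$ be the largest power of two not exceeding $L/\log L$, where $L$ is large enough that $s\ge2$. Let $\Phi$ consist of $s$ rings, and put $V=2Ls$. Number the constraints of all rings in the same way, so that those of ring $i$ are

$$y(U_{i,j})\le\beta_j\qquad(j=1,\dots,h).$$

Here $h=2|\mathcal F_L|$, and $\beta_j\le2L<V$ does not depend on $i$.

We apply Lemma 3 only to the $s$ *linking constraints*

$$y(Q_1\text{ of ring }i)+y(Q_1'\text{ of ring }i+1)\le2,$$

with ring indices modulo $s$. In this proof, admissibility refers to these constraints. We obtain $k=s+2t+4$ sets $K_j$, where $t=\log_2V=O(\log L)$.

Put $M=k+h+s$. We create $3M=O(L/\log L)$ candidates:

$$X=\{p,c_1,\dots,c_k\},\qquad A=\{a_1,\dots,a_s\},\qquad B=\{b_1,\dots,b_h\},$$

a set $Y$ of size $M$, and a set $Z$ of size $M-1$. The parties form three wings.

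| Wing | Size when $y$ is admissible | Preference |
|---|:-:|---|
| $E,F_0,\dots,F_{t-1}$ | $V$ | $X\succ Y\succ[A,Z]\succ B$ |
| $\Phi$ | $V$ | $[A,B]\succ Y\succ Z\succ X$ |
| $G_0,\dots,G_t$ | $2V-1$ | $Z\succ X\succ[A,B]\succ Y$ |

Every party ranks $X$ by its caterpillar order from the proof of Theorem 6. The bracketed blocks are ordered as follows.

- In $[A,Z]$, exactly $k+h+i-1$ members of $Z$ follow $a_i$.
- A party $P$ in ring $i$ orders $[A,B]$ as
$$\{b_j:P\notin U_{i,j}\}\succ a_i\succ\{b_j:P\in U_{i,j}\}\succ A\setminus\{a_i\}.$$
- A party $P$ in the third wing orders $[A,B]$ as
$$\{b_j:P\in\Gamma(\beta_j)\}\succ a_1\succ\dots\succ a_s\succ\{b_j:P\notin\Gamma(\beta_j)\}.$$

**Claim 3.** *Every confirming distribution is admissible.*

If $y$ is not admissible, the proof of Theorem 6 gives a candidate $c_j$ who beats the rest of $X$. The set $X$ is consecutive in every preference, so $c_j$ and $p$ have the same results against candidates outside $X$. Hence $c_j$ outscores $p$, which proves the claim.

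Now let $y$ be admissible. Any two wings form a majority. Thus $X$ beats $A\cup B\cup Y$, the set $A\cup B$ beats $Y$, the set $Y$ beats $Z$, and $Z$ beats $X\cup B$. The first wing decides the contests between $A$ and $Z$. Let $w_i$ be the number of wins of $a_i$ inside $A\cup B$. The scores are as follows.

| Candidate | Score |
|---|---|
| $p$ | $k+s+h+M=2M$ |
| member of $X\setminus\{p\}$ | at most $2M-1$ |
| member of $B$ | at most $(h-1)+s+M\le2M-1$ |
| member of $Y$ | at most $(M-1)+(M-1)$ |
| member of $Z$ | at most $(M-2)+(k+1)+h+s=2M-1$ |
| $a_i$ | $M+(k+h+i-1)+w_i=2M-1-(s-i)+w_i$ |

The parties that prefer $b_j$ to $a_i$ are exactly those in $(\Phi\setminus U_{i,j})\cup\Gamma(\beta_j)$. They hold $2V+\beta_j-y(U_{i,j})$ voters. So $b_j$ beats $a_i$ if and only if ring $i$ satisfies its $j$-th constraint.

**Claim 4.** *A distribution is confirming if and only if the auxiliary parties have their nominal sizes and all rings are in a common state.*

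$(\Rightarrow)$ By Claim 3 the distribution is admissible. By the table, $w_i\le s-i$ for all $i$. The contests inside $A$ already contribute $\binom s2=\sum_i(s-i)$ to $\sum_i w_i$. So no $a_i$ beats any $b_j$, and all ring constraints hold.

The constraints for $U=[L]$ bound the size of each ring by $2L$. Since $y(\Phi)=2Ls$, each ring holds exactly $2L$ voters. By Claim 2, ring $i$ is in some state $\sigma_i$. The linking constraints give $\sigma_i\le\sigma_{i+1}$ cyclically, so all states agree.

$(\Leftarrow)$ Such a distribution is admissible and satisfies all ring constraints, so no $a_i$ beats any $b_j$. For $i<i'$, both the third wing and ring $i$ prefer $a_i$ to $a_{i'}$, and together they form a majority. Hence $w_i=s-i$, and every $a_i$ scores $2M-1$. Thus $p$ is the unique winner, which proves the claim.

By Claim 4 there are exactly three confirming distributions. One is $x$, and each of the others has $sL$ destinations and $sL$ switches. Since $n=8sL-1$, the election is $sL$-rigid. Finally, $sL=\Theta(L^2/\log L)=\Theta(m^2\log m)$. ∎
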